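# Testing a Tree-structured Bias with Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-structured bias asserts that a target attribute is computed from $n$ inputs along a given tree, through hidden boolean attributes. Learning is known to be tractable when this assertion is true. This paper asks how many membership queries it takes to check the assertion, and finds the answer, up to a constant factor, for every tree of bounded fan-in. For a binary tree, the uniform distribution, and a fixed error parameter, it is the logarithm of the number of antichains among the nodes of height at least two. This ranges from order $\log n$ to order $n$, whereas learning takes $\Omega(n)$ queries on every tree. The optimal test runs in polynomial time.

## 1 Introduction

Russell proposed giving a learner its prior knowledge as a tree of "determinations," each saying that one attribute is a function of a few others (Russell, 1989). Tadepalli showed that any target obeying such a tree can be learned from random examples and membership queries (Tadepalli, 1993), (Tadepalli and Russell, 1998). These results take the tree on trust. However, the tree is a claim about attributes that nobody observes, and it may be wrong.

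One way to check a tree is to learn with it and see whether the result predicts well. Learning takes $\Omega(n)$ labels whatever the tree is. This paper asks *which trees can be checked more cheaply than they can be used, and by how much.*

Nearly matching bounds were known for one shape, the *comb*, a binary tree in which every internal node has a leaf child. The functions obeying a comb are the width-two ordered binary decision diagrams. They can be tested with $\tilde O((\log n)/\epsilon)$ queries (Ron and Tsur, 2012), and $\Omega(\log n)$ are needed (Brody et al., 2011). As far as we know, the question has not been asked for a general tree.

We define a number $D(T)$, easily computed from the tree $T$, and prove that $O(D(T)/\epsilon)$ queries suffice and $\Omega(D(T))$ are necessary. Both bounds hold for each individual tree, and the dependence on shape is sharp. For example, if every leaf of a comb is replaced by a two-leaf subtree, the cost remains $\Theta(\log n)$. If every leaf is replaced by a three-leaf binary subtree, it becomes $\Theta(n)$.

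## 2 Tree-structured Bias

A **determination tree** $T$ has $n$ boolean inputs at its leaves, and each internal node has between 2 and $k$ children. We treat $k$ as a constant. Logarithms are to base 2.

**Definition 1** *A function $F:\{0,1\}^n\to\{0,1\}$ **obeys** $T$ if each internal node can be given a boolean function of its children, called its gate, so that the root computes $F$. The set of such functions is $\mathcal F_T$.*

Leaves have height 0. A node is **tall** if its height is at least 2, and **short** otherwise. We assume that the root is tall, since otherwise every function obeys $T$. A tall node is **crowded** if it has at least two short children, not all of them leaves. Every node of height 2 is crowded, and in a binary tree no other node is. An **antichain** is a possibly empty set of nodes, none of which is an ancestor of another.

**Definition 2** *Let $c=c(T)$ be the number of crowded nodes, and $\alpha=\alpha(T)$ the number of antichains of tall nodes. Then*
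$$D(T)=c+\log\alpha .$$

To compute $\alpha$, give each short node the value 1, give each tall node one more than the product of its children's values, and read the value at the root. In a binary tree the crowded nodes form an antichain, so $D(T)=\Theta(\log\alpha)$. Some binary examples follow.

| Tree with $n$ leaves | $D(T)$ |
|---|---|
| Comb | $\Theta(\log n)$ |
| Comb with $m$ leaves replaced by three-leaf subtrees | $\Theta(m+\log n)$ |
| $m$ combs of $n/m\ge3$ leaves, joined by any binary tree | $\Theta(m\log(n/m))$ |
| Complete binary tree | $\Theta(n)$ |

Both of our bounds cut the tree into paths. A tall node is **plain** if it is not crowded and has exactly one tall child. Its short children are then either all leaves, or a single node of height 1, called a **side node**. The leaves at or below its short children are its **side inputs**. There are between 1 and $k$ of them.

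An internal node that is neither plain nor a side node is a **base**. The **stem** of a base $v_0$ is the path $v_0,v_1,\dots,v_\ell$ obtained by moving to the parent for as long as the parent is plain. Its **length** is $\ell\ge0$ and its **top** is $v_\ell$.

Every internal node other than a side node lies on exactly one stem. Every child of a base is a leaf or the top of a stem. If a node of a stem $S$ is an ancestor of a node of another stem $S'$, then all of $S'$ lies below the base of $S$, and we say that $S$ is **above** $S'$. Two stems are **unrelated** if neither is above the other.

**Lemma 3** *There are at most $2c(k+1)$ stems, and fewer than $2c$ have a tall base. Every family of pairwise unrelated stems has $\sum_S\log(\ell_S+1)\le\log\alpha$. Some such family, with at most $c$ members, has $\sum_S\log(\ell_S+1)\ge\log\alpha-2c$.*

Proof: The tall nodes form a tree whose leaves are the nodes of height 2. It has at most $c$ leaves, and hence fewer than $c$ branching nodes. A tall base is crowded or branching, and a short base is a child of a tall base. This gives the counts.

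Choosing one plain node or none from each of several unrelated stems gives $\prod(\ell_S+1)$ distinct antichains. Conversely, an antichain of tall nodes has at most $c$ members. It is specified by a family of pairwise unrelated stems with tall bases, and one node on each. There are at most $2^{2c}$ such families, so one of them has $\prod(\ell_S+1)\ge\alpha/2^{2c}$. •

## 3 The Testing Framework

We use the property testing model of (Goldreich et al., 1998). Random choices are uniform and independent unless stated otherwise. The distance between two functions is the probability that they disagree, and $\mathrm{dist}(F,\mathcal G)$ is the least distance from $F$ to a member of $\mathcal G$.

**Definition 4** *An **$\epsilon$-tester** for $T$ is a randomized algorithm that asks membership queries about an arbitrary function $F$. It accepts with probability at least $2/3$ if $F$ obeys $T$, and rejects with probability at least $2/3$ if $\mathrm{dist}(F,\mathcal F_T)\ge\epsilon$. Its cost is its worst-case number of queries.*

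Since $|\mathcal F_T|\le2^{2^kn}$, it is enough to check $O(n/\epsilon)$ random examples for consistency with $T$, if running time is ignored. On the other hand, $\mathcal F_T$ contains all $2^n$ parities, which are at distance $1/2$ from each other. Learning to error below $1/4$ therefore takes $\Omega(n)$ labels.

We use two published results. For the first, let $h:Y_0\times\dots\times Y_\ell\to\{0,1\}$, where the $Y_t$ are finite sets. We call $h$ a **direct sum** if $h(y)=h_0(y_0)\oplus\dots\oplus h_\ell(y_\ell)$ for some functions $h_t$.

To draw a **square**, draw two points $x,x'$ and two sets $I,J$ of coordinates. Let $w^1=x$, and obtain $w^2,w^3,w^4$ from $x$ by copying $x'$ on $I$, $J$ and $I\triangle J$ respectively. The square is **odd** if $\bigoplus_jh(w^j)=1$. A direct sum has no odd squares.

**Theorem 5** (Dinur and Golubev, 2019) *There is an absolute constant $C_0\ge1$ such that, if a random square is odd with probability $\psi$, then $h$ is within distance $C_0\psi$ of a direct sum.*

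**Theorem 6** (Kalyanasundaram and Schnitger, 1992) *Two parties who share random bits, and each hold a subset of a $c$-element set, must exchange $\Omega(c)$ bits to decide with error at most $1/3$ whether their subsets are disjoint.*

## 4 The Testing Algorithm

The algorithm checks each stem separately. The difficulty is that $F$ may be far from $\mathcal F_T$ because it is slightly wrong at each of many stems, and we cannot afford to examine them all closely. We therefore design a check that is cheap on average and rejects with probability *proportional* to the fault at its stem, however small the fault is. We then show that the faults, added together, bound the distance from $\mathcal F_T$.

Fix the constants
$$\rho=1-2^{-k},\qquad\theta=2^{-k-1},\qquad K=\frac1{1-\theta},\qquad\gamma=\frac{\theta}{2C_0}.$$
Note that $K\rho<1$.

Consider a stem $v_0,\dots,v_\ell$. Let $Y_0$ be the set of assignments to the leaves below $v_0$. For $t\ge1$, let $Y_t$ be the set of assignments to the side inputs of $v_t$, so that $|Y_t|\le2^k$. Position $t$ is **narrow** if $v_t$ has a side node.

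A gate $g:\{0,1\}\times Y_t\to\{0,1\}$ is **admissible** if $t$ is not narrow, or if there are at most two distinct maps among the $g(\cdot,u)$, $u\in Y_t$. These are exactly the gates that $v_t$ and its short children can compute together. A **chain function** has the form $h(y)=\sigma_\ell$, where
$$\sigma_0=g_0(y_0),\qquad\sigma_t=g_t(\sigma_{t-1},y_t),$$
$g_0$ is any boolean function, and the other gates are admissible. We call $\sigma_t$ the *state* at $t$. The definition applies to any finite sets $Y_0,\dots,Y_\ell$ with $|Y_t|\le2^k$ for $t\ge1$ and any choice of narrow positions. Every direct sum is a chain function.

Once the gates are fixed, a value $u\in Y_t$, $t\ge1$, **blocks** if $g_t(\cdot,u)$ is constant. Position $t$ is **blocking** if some value there blocks. A chain function with no blocking position is a direct sum.

Now let $h$ be an arbitrary function. A **fork** at position $p\ge1$ consists of prefixes $a_0,a_1\in Y_0\times\dots\times Y_{p-1}$, values $u,u'\in Y_p$, and a suffix $s$, such that
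$$h(a_0,u,s)=0,\qquad h(a_1,u,s)=1,\qquad h(a_0,u',s)=h(a_1,u',s).$$
Like Tadepalli's distinguishing assignments, a fork lets us set and read a hidden state. It splits $h$ into three parts, each evaluated with one query:
$$\mathrm{low}(y_{<p})=h(y_{<p},u,s),\quad\mathrm{mid}(b,y_p)=h(a_b,y_p,s),\quad\mathrm{high}(b,y_{>p})=h(a_b,u,y_{>p}).$$
Here low has length $p-1$, and high has length $\ell-p$ with first set $\{0,1\}$. Both inherit their narrow positions from $h$. The parts recombine into
$$\hat h(y)=\mathrm{high}\big(\mathrm{mid}(\mathrm{low}(y_{<p}),y_p),\,y_{>p}\big).$$

For example, $h=((y_0\oplus y_1)\wedge y_2)\oplus y_3$ has a fork at position 2 with $a_0=00$, $a_1=01$, $u=1$, $u'=0$ and $s=0$. Its parts are $y_0\oplus y_1$, $b\wedge y_2$ and $b\oplus y_3$, and they recombine into $h$. The function $h'=y_0\oplus(y_1\wedge y_2)\oplus y_3$ is not a chain function. It has the same fork and the same parts, so it disagrees with its recombination on a quarter of the inputs.

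For a stem $S$, write an input of $F$ as $(y,o)$, where $y$ assigns the leaves below the top of $S$ and $o$ assigns the rest. Let $\mathcal F_S$ consist of the functions $\Phi(h(y),o)$, where $h$ is a chain function for $S$ and $\Phi$ is arbitrary. Then $\mathcal F_T\subseteq\mathcal F_S$. The **fault** at $S$ is $\delta_S=\mathrm{dist}(F,\mathcal F_S)$.

Table 1 gives the algorithm. Its control structure, Escalate, does nothing further unless a cheap probe fires. The rarer that event is, the more follow-up work it does.

```
; "Reject" stops the whole algorithm. "Pass" ends one call.

Procedure Escalate (Probe, Follow)
  Run Probe; if it does not fire, pass.
  w := the outcome of that probe.
  Loop
    Follow(w);
    Run Probe afresh; if it fires, pass with probability 1 − θ.
  End Loop

Procedure Check-Chain (h)
  Escalate with
  Probe: draw a square; fire if it is odd.
  Follow:
    1. From the odd square find a fork (Lemma 8), at position p.
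    2. Tabulate mid; reject if it is not admissible.
    3. Draw y; reject if h(y) ≠ ĥ(y).
    4. Check-Chain(high).
    5. Draw y; if high(mid(0,y_p), y_>p) ≠ high(mid(1,y_p), y_>p)
       then Check-Chain(low).

Procedure Check-Stem (S)
  Escalate with
  Probe: draw a, a', d; fire if F(a,d) ≠ F(a',d).
  Follow:
    1. Rename a, a' as a_0, a_1 so that F(a_b,d) = b.
       Let h(y) = F(y,d) and Φ(b,o) = F(a_b,o).
    2. Draw (y,o); reject if F(y,o) ≠ Φ(h(y),o).
    3. Draw o; if Φ(0,o) ≠ Φ(1,o) then Check-Chain(h).

Procedure Test-Tree (T, ε)
  Repeat ⌈4/(γε)⌉ times: Check-Stem(S) for every stem S.
  Accept.
```

Table 1: Testing Algorithm for Tree-structured Bias

All the procedures halt with probability 1, since a loop is entered only if its probe can fire, and recursive calls have smaller length. The first lemma explains why the recursion loses no rejection probability.

**Lemma 7** *Suppose that Probe fires with probability $\psi$.*

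*(i) The expected number of calls to Follow is at most $K$. If Follow$(w)$ has expected cost at most $C$ for every $w$, their expected total cost is at most $KC$.*

*(ii) If $0\le z\le\theta\psi$, and every Follow$(w)$ rejects with probability at least $1-e^{-z}$, then Escalate rejects with probability at least $z$.*

Proof: Both claims are trivial if $\psi=0$. Otherwise the loop is entered with probability $\psi$, and each completed iteration ends it with probability $\varphi=(1-\theta)\psi$. The expected number of iterations is thus at most $\psi/\varphi=K$. Each uses fresh randomness, which gives (i).

For (ii), assume $z>0$, fix $w$, and let $r$ be the rejection probability of Follow$(w)$. Then $r/(1-r)\ge e^z-1\ge z$. The loop rejects with probability $r/(r+(1-r)\varphi)\ge z/(z+\varphi)$. Since $z+\varphi\le\psi$, multiplying by $\psi$ gives at least $z$. •

**Lemma 8** *Given an odd square of any function $h$, a randomized procedure finds a fork with $O(\log(\ell+1))$ queries. If $h$ is a chain function with fixed gates, the fork is at a blocking position, and the number $i$ of blocking positions above it satisfies $\Pr[i\ge j]\le\rho^j$.*

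Proof: In each coordinate, either the four points of the square agree, or exactly two of them share a value different from that of $w^1$. Let
$$\chi(t)=\bigoplus_{j=1}^4h(w^j_{\le t},w^1_{>t}).$$
Then $\chi(0)=0$ and $\chi(\ell)=1$, so binary search finds $p$ with $\chi(p-1)\ne\chi(p)$. The points cannot all agree at $p$, so two of them, $w^j$ and $w^{j'}$, share a value other than $w^1_p$. With $s=w^1_{>p}$, the equation $\chi(p-1)\oplus\chi(p)=1$ reads
$$\bigoplus_{v\in\{w^1_p,\,w^j_p\}}\Big(h(w^j_{<p},v,s)\oplus h(w^{j'}_{<p},v,s)\Big)=1 .$$
Exactly one of the two values $v$ distinguishes the two prefixes. This gives a fork $(a_0,a_1,u,u',s)$ at $p$.

Next we try once to move the fork up. Draw a suffix $y=(y_{p+1},\dots,y_\ell)$. For $p\le t\le\ell$, let $s^t$ follow $s$ up to position $t$ and $y$ afterwards. Call $t$ *open* if $h(a_0,u,s^t)\ne h(a_1,u,s^t)$. Position $\ell$ is open. If $p$ is open, keep the fork. Otherwise, binary search finds an open $t$ for which $t-1$ is not open. The two prefixes $(a_b,u,s_{p+1},\dots,s_{t-1})$, suitably numbered, the values $s_t,y_t$, and the suffix $y_{>t}$ form a fork at $t$. Return this fork.

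Now let $h$ be a chain function. In any fork, the prefixes lead to different states, and neither $u$ nor any value in $s$ blocks. Hence $u'$ blocks. It also follows that $t$ is open exactly when no value of $y$ above $t$ blocks.

The position returned is open. So $i\ge j$ requires that the $j$ highest blocking positions lie above the original $p$, and that $y$ block at none of them. This has probability at most $\rho^j$. •

**Lemma 9** *For every $h$, Check-Chain$(h)$ rejects with probability at least $\gamma$ times the distance of $h$ from the chain functions.*

Proof: The bit passed to high need not be uniform, so we use a slightly stronger measure of error. Let $\mathrm{err}(h,h^*)$ be $\max_{y_0}\Pr[h\ne h^*\mid y_0]$ if $|Y_0|=2$, and $\Pr[h\ne h^*]$ otherwise. Let $\Delta(h)$ be its minimum over chain functions $h^*$. This lies between the distance and twice the distance.

We prove by induction on $\ell$ that the rejection probability is at least $z=\gamma\Delta(h)$. If $\ell=0$, then $\Delta(h)=0$. In general, Theorem 5 gives $z\le2\gamma C_0\psi=\theta\psi$. By Lemma 7, it suffices to show that, whichever fork is found, steps 2–5 avoid rejection with probability at most $e^{-z}$.

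We may assume that mid is admissible. Let $\eta=\Pr[h\ne\hat h]$, and let $\pi$ be the probability of the condition in step 5. We claim that
$$\Delta(h)\le2\eta+\pi\Delta(\mathrm{low})+\Delta(\mathrm{high}).\tag{1}$$

To see this, make three replacements. Replacing $h$ by $\hat h$ introduces error at most $2\eta$. Replacing low by its best chain function adds at most $\pi\Delta(\mathrm{low})$, because $y_{<p}$ and $y_{\ge p}$ are independent. Replacing high by its best chain function then adds at most $\Delta(\mathrm{high})$, because its first argument is independent of $y_{>p}$ and its error is bounded for both values of that argument. The result is a chain function, since mid remains admissible when followed by a one-bit map. This proves (1).

Steps 3, 4 and 5 are independent. By induction, they all avoid rejection with probability at most
$$(1-\eta)\big(1-\gamma\Delta(\mathrm{high})\big)\big(1-\pi\gamma\Delta(\mathrm{low})\big).$$
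By (1) and $2\gamma\le1$, this is at most $e^{-\gamma\Delta(h)}$. •

**Lemma 10** *If $h$ is a chain function, Check-Chain$(h)$ never rejects, and makes $2^{O(k)}\log(\ell+2)$ queries in expectation. If $h$ has no blocking position, it makes four queries.*

Proof: Fix gates for $h$, and consider a fork at $p$. The suffix $s$ maps the state $\sigma_p$ to the output by a bijection $\lambda$, and $(u,s)$ maps $\sigma_{p-1}$ to the output by a bijection $\mu$. Hence
$$\mathrm{low}=\mu(\sigma_{p-1}),\qquad\mathrm{mid}(b,v)=\lambda\big(g_p(\mu^{-1}(b),v)\big),$$
and $\mathrm{high}(b,\cdot)$ runs the gates above $p$ from the state $\lambda^{-1}(b)$. It follows that mid is admissible and $\hat h=h$. Also, low and high are chain functions whose blocking positions are those of $h$ below and above $p$. By induction there is no rejection. If there is no blocking position, $h$ is a direct sum and the first probe does not fire.

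Let $N(h)$ be the expected number of calls to Check-Chain, including the first. We begin with a crude bound: if $h$ has $j$ blocking positions, then $N(h)\le(2j+1)K^j$. This holds for $j=0$. Otherwise low and high have $j-1$ blocking positions between them, and induction with Lemma 7 gives
$$N(h)\le1+K\cdot2jK^{j-1}\le(2j+1)K^j.$$

By this bound and Lemma 8, one execution of step 4 causes at most
$$E=\sum_{j\ge0}(2j+1)(K\rho)^j$$
calls in expectation. Step 5 recurses with probability at most $\rho$, since it does not recurse when $y_p=u'$. Put $N^*=(1+KE)/(1-K\rho)$. Induction on $\ell$ now gives
$$N(h)\le1+K(E+\rho N^*)=N^*.$$

Since $1-K\rho\ge\theta$, we have $N^*=2^{O(k)}$. Each loop iteration makes $O(2^k+\log(\ell+1))$ queries of its own, which we charge to its call in step 4. •

**Lemma 11** *Check-Stem$(S)$ rejects with probability at least $\gamma\delta_S$, and never rejects if $F\in\mathcal F_S$.*

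Proof: For each $a'$, the function $(y,o)\mapsto F(a',o)$ belongs to $\mathcal F_S$. Its distance from $F$, averaged over $a'$, is the firing probability $\psi$. Thus $\gamma\delta_S\le\theta\psi$.

Fix an outcome on which the probe fires. Let $\eta$ be the probability of rejection in step 2, and $\pi$ that of the condition in step 3. Let $\delta$ be the distance of $h$ from the chain functions. Replacing $h$ by a nearest chain function in $\Phi(h(y),o)$ shows that $\delta_S\le\eta+\pi\delta$. By Lemma 9, Follow avoids rejection with probability at most $(1-\eta)(1-\pi\gamma\delta)\le e^{-\gamma\delta_S}$. Now apply Lemma 7.

If $F=\Phi^*(h^*(y),o)$ for a chain function $h^*$ and the probe fires, then $h$ is $h^*$ or its complement. So $F(y,o)=\Phi(h(y),o)$ everywhere, and by Lemma 10 neither step rejects. •

The nearest members of the various classes $\mathcal F_S$ may use incompatible hidden attributes. The next lemma shows that they can nevertheless be combined.

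**Lemma 12** *For every $F$, $\ \mathrm{dist}(F,\mathcal F_T)\le2\sum_S\delta_S$.*

Proof: For each stem $S$, let $F_S=\Phi_S(h_S(y),o)$ be a nearest member of $\mathcal F_S$. For each value $b$ taken by $h_S$, draw a representative $r_S(b)$ from $h_S^{-1}(b)$. Define
$$R_S(y,o)=\big(r_S(h_S(y)),\,o\big).$$
If $x$ is uniform and independent of $r_S$, then $R_S(x)$ is uniform, over the choice of both. Moreover $F_S(R_S(x))=F_S(x)$. Hence $\Pr[F(R_S(x))\ne F(x)]\le2\delta_S$.

Apply all the maps $R_S$ to a uniform $x$, taking each stem after all those below it, and call the result $R(x)$. The argument of each $R_S$ is uniform and independent of $r_S$. So $\Pr[F(R(x))\ne F(x)]\le2\sum_S\delta_S$. Fix representatives for which this inequality holds. It remains to show that $F(R(x))$ obeys $T$.

Let $b_S(x)$ be the value of $h_S$ at the moment $R_S$ is applied. We choose gates, from the bottom up, so that the top of each stem $S$ computes $b_S$. At that moment, the side inputs of $S$ and the leaf children of its base still have their values from $x$. Every other child of the base is the top of a stem $S'$, and the leaves below it hold $r_{S'}(b_{S'})$. The first state $g_0(y_0)$ of $h_S$ is therefore a function of the bits computed by the children of the base. Use that function as the gate of the base. The other gates of $h_S$ are admissible, so the plain nodes and their side nodes can compute them.

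For the stem $S$ containing the root, $R(x)=r_S(b_S(x))$. Thus $F(R(x))$ is a function of the bit at the root, and this function can be absorbed into the root's gate. •

**Theorem 13** *Every determination tree $T$ has an $\epsilon$-tester of cost $2^{O(k)}D(T)/\epsilon$. For fixed $k$, it runs in time polynomial in $n$ and $1/\epsilon$.*

Proof: Suppose $\mathrm{dist}(F,\mathcal F_T)\ge\epsilon$. By Lemma 12 the faults sum to at least $\epsilon/2$. By Lemma 11, Test-Tree accepts with probability at most $\exp\big(-\frac4{\gamma\epsilon}\cdot\frac{\gamma\epsilon}2\big)<1/3$.

Suppose instead that $F$ obeys $T$, and fix its gates. Test-Tree never rejects. We bound the expected cost of one pass over the stems. Call a plain node blocking if its position in its stem is blocking. By Lemmas 3, 7 and 10, everything except the calls to Check-Chain on stems containing a blocking node costs $O(kc)$.

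Let $S$ contain a blocking node, and let $j(S)$ be the number of blocking nodes strictly above its top. The condition in step 3 of Check-Stem fails if $o$ blocks at any of these nodes. Their side inputs are disjoint, so the condition has probability at most $\rho^{j(S)}$. As $\ell_S\ge1$, the expected cost of the calls to Check-Chain for $S$ is at most
$$2^{O(k)}\rho^{j(S)}\log(\ell_S+1).$$

If such a stem $S$ is above $S'$, then $j(S')>j(S)$. Those with a given value of $j$ are therefore pairwise unrelated. By Lemma 3,
$$\sum_S\rho^{j(S)}\log(\ell_S+1)\le\sum_{j\ge0}\rho^j\log\alpha=2^k\log\alpha .$$

Thus Test-Tree makes at most $Q=2^{O(k)}D(T)/\epsilon$ queries in expectation. Modify it to reject if it tries to exceed $3Q$ queries. By Markov's inequality it still accepts every $F\in\mathcal F_T$ with probability at least $2/3$, and it rejects other functions at least as often as before. The work between consecutive queries is polynomial in $n$. •

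## 5 Lower Bounds

We now show that both terms of $D(T)$ are necessary. The hard functions all contain the same small violation.

**Lemma 14** *Let the inputs $B,B'$ lie below a node $w$, and let the input $B''$ not lie below $w$. If $G$ depends on none of the three, then $B\oplus B'B''\oplus G$ is at distance at least $1/4$ from $\mathcal F_T$.*

Proof: Fix all the other inputs. The four settings of $(B,B')$ give four distinct functions of $B''$. For a function obeying $T$ they give at most two, one for each value of $w$. The two functions therefore differ on at least two of the eight points. •

**Lemma 15** *Every $\frac14$-tester for $T$ has cost $\Omega(c)$.*

Proof: We use the method of (Blais et al., 2012). At each crowded node $v$, choose two inputs $B_v,B_v'$ below one short child, and an input $B_v''$ at or below another short child. These triples are disjoint. Given two sets $X,X'$ of crowded nodes, let
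$$F=\bigoplus_{v\in X}B_v\ \oplus\ \bigoplus_{v\in X'}B_v'B_v''.$$

If the sets are disjoint, $F$ obeys $T$. Each tall node takes the parity of its tall children, and adds its own term if it has one. Each of its short children needs to pass up at most one input. If the sets meet, Lemma 14 applies.

Two parties holding $X$ and $X'$ can answer a query by exchanging two bits. Theorem 6 completes the proof. •

For the other term of $D(T)$, we hide a possible violation on each of several stems. A single query may touch all these stems, so we must show that the tester cannot share its search among them.

**Theorem 16** *For $\epsilon\le1/4$, every $\epsilon$-tester for $T$ has cost $\Omega(D(T))$. The implied constant is absolute.*

Proof: Let the tester have cost $q$. Take the last family in Lemma 3, discard its stems of length below 3, and call the others $S_1,\dots,S_m$, where $m\le c$. Let $L_i=\lfloor\ell_{S_i}/3\rfloor$ and $W=\sum_i\log L_i$. Since $\ell+1\le6\max(1,\lfloor\ell/3\rfloor)$, we have $W\ge\log\alpha-5c$. We will show that
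$$2q+2m+4\ge W/10.\tag{2}$$
This gives $\log\alpha=O(q+c)$, and the theorem then follows from Lemma 15. Suppose that (2) fails, so that in particular $W>0$.

On $S_i$, take $L_i$ disjoint triples of consecutive plain nodes, numbered upwards. Choose one side input from each node of triple $t$, and call these $B_{it},B'_{it},B''_{it}$ from bottom to top. Draw each $p_i$ from $\{1,\dots,L_i\}$. Let $\Lambda$ be the parity of a random subset of the chosen inputs in the triples $(i,t)$ with $t>p_i$. Define
$$F=\Lambda\oplus\bigoplus_{i=1}^mB'_{ip_i}B''_{ip_i},\qquad F_i=F\oplus B_{ip_i}.$$

The function $F$ obeys $T$. The middle node of triple $p_i$ outputs $B'_{ip_i}$, and the upper node multiplies it by $B''_{ip_i}$. Since the stems are unrelated, these upper nodes and the inputs of $\Lambda$ form an antichain, and their ancestors can compute their parity. Each $F_i$ is at distance at least $1/4$ from $\mathcal F_T$, by Lemma 14 applied to the middle node.

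Draw an index $I$, equal to $i$ with probability $(\log L_i)/W$. By averaging, we can fix the tester's random bits so that it accepts $F$ with probability at least $1/3$ more than it accepts $F_I$. It now has at most $2^q$ possible transcripts, which we may assume to have exactly $q$ queries each.

Fix a transcript $\tau$. Each input has a *column* in $\mathbb F_2^q$, listing its values in the queries of $\tau$. Let $V(\tau,p)$ be the span of the columns of the chosen inputs in the triples $(i,t)$ with $t>p_i$. Given $p$, the values of $F$ on these queries are uniform on a coset of $V(\tau,p)$.

Call $i$ **exposed** if the column of $B_{ip_i}$ is outside $V(\tau,p)$. If $i$ is not exposed, the values of $F_i$ are uniform on the same coset. A function produces $\tau$ exactly when its values on these queries are the answers in $\tau$. Hence, given $p$, the functions $F$ and $F_i$ produce $\tau$ with the same probability whenever $i$ is not exposed.

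Next we count the vectors $p$ whose set of exposed indices, for this $\tau$, is a given set $X$. Let $U_i$ be the span of the columns contributed to $V(\tau,p)$ by the first $i$ stems, with $U_0=\{0\}$. Let $d_i=\dim U_i-\dim U_{i-1}$. The $d_i$ are nonnegative and sum to at most $q$, so there are at most $\binom{q+m}{m}\le2^{q+m}$ possible sequences $d$.

We claim that $d$ and the $p_i$ with $i\notin X$ determine $p$. Suppose that $p_1,\dots,p_{i-1}$, and hence $U_{i-1}$, are known, and that $i\in X$. For $0\le t\le L_i$, let $r(t)$ be the dimension added to $U_{i-1}$ by the columns of the triples of $S_i$ numbered above $t$. This is a known nonincreasing function, and $r(p_i)=d_i$. Since $i$ is exposed, the column of $B_{ip_i}$ is outside $U_i$, so $r(p_i-1)>d_i$. Therefore $p_i$ is the least $t$ with $r(t)=d_i$, proving the claim.

Thus a random $p$ has exposed set $X$ with probability at most $2^{q+m}/\prod_{i\in X}L_i$. Take a union bound over all transcripts, and all $X$ with $\sum_{i\in X}\log L_i>W/10$. The probability that some transcript exposes such a set is at most
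$$2^{2q+2m-W/10}<1/16 .$$
For every other $p$ and every transcript, $I$ is exposed with probability at most $1/10$. So the acceptance probability of $F$ exceeds that of $F_I$ by at most $1/16+1/10<1/3$, a contradiction. •

**Corollary 17** *For fixed $k$ and fixed $\epsilon\le1/4$, the optimal cost of testing $T$ is $\Theta(D(T))$. A family of trees can be tested with $o(n)$ queries if and only if its trees have $o(n)$ crowded nodes.*

Proof: Combine Theorems 13 and 16. There are fewer than $n$ tall nodes, and an antichain contains at most $c$ of them. Hence $c\le D(T)\le c+c\log(en/c)$. •

Any such saving depends on choosing queries in the light of earlier answers.

**Theorem 18** *For fixed $k$ and every $T$, a $\frac14$-tester that chooses all its queries in advance has cost $\Omega(n)$.*

Proof: Form triples as above on all the stems. Suppose there are $M\ge1$ triples, and list them so that each comes after all those below it. Draw $p$ from $\{1,\dots,M\}$, and let $\Lambda$ be a random parity of the chosen inputs in the later triples. As before, $B'_pB''_p\oplus\Lambda$ obeys $T$, and adding $B_p$ puts it at distance at least $1/4$.

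Fix $q$ queries. The column of $B_p$ lies outside the span of the columns of the later triples for at most $q$ values of $p$. For all other $p$, the two functions give identically distributed answers. Hence $q\ge M/3$, which also holds when $M=0$. Lemma 3 gives $n=O(k^2c+kM)$, and Lemma 15 gives $c=O(q)$. •

## 6 Discussion and Related Work

The closest earlier work is the tester for combs in (Ron and Tsur, 2012). The view of a comb as runs of parity gates separated by blocking gates, which can be located by binary search, is theirs. On a comb, Theorem 13 gives $O((\log n)/\epsilon)$ with no further logarithmic factors. Their tester has one-sided error, whereas ours has that property only before its queries are capped. For general trees, it is essential that Check-Chain rejects with probability linear in the distance. This is an expected-cost form of proximity-oblivious testing (Goldreich and Ron, 2011).

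Linear and quadratic functions were used as hard instances for testing decision diagrams in (Goldreich, 2010) and (Brody et al., 2011). The latter paper contains the comb cases of Theorems 16 and 18. Lemma 15 is a routine use of the communication method. The new step in our lower bound is the count of exposed indices, which makes the costs of unrelated stems add.

Our way of setting and reading hidden attributes comes from (Tadepalli, 1993). That paper bounds its sample size by counting the sets of subtrees that may be declared dead. The number $\alpha(T)$ is a count of the same kind, restricted to tall nodes. Lemma 12 is a boolean counterpart of the error bound for the hierarchical singular value decomposition (Grasedyck, 2010), with random representatives in place of orthogonal projections.

Some other problems have similar names. Testers for concise representations ask whether a function has *some* small formula (Bshouty, 2019). Testing formula satisfaction fixes the gates and queries one assignment (Fischer et al., 2012). Checking tests distinguish one read-once function from other read-once functions (Chistikov, 2012). Here the tree is fixed, the gates are unknown, and the function is arbitrary.

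## 7 Conclusions and Future Work

We determined the cost of checking every tree-structured bias of bounded fan-in. Checking is asymptotically cheaper than learning exactly when crowded nodes are rare, and it can be exponentially cheaper. The test also helps to locate an error in the prior knowledge. By Lemma 11, a rejection inside Check-Stem, other than by the query cap, names a stem at which the tree is certainly wrong.

Our results concern the uniform distribution. The cost analysis relies on each blocking gate blocking with constant probability, so the distribution-free case needs another idea. We have not shown that the joint dependence on $D(T)$ and $\epsilon$, or the exponential dependence on $k$, is necessary. It also remains open whether the same worst-case cost can be achieved with one-sided error, and what replaces $D(T)$ when the hidden attributes take more than two values.
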